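# HOW MANY GRADIENTS DOES IT TAKE TO GET CLOSE TO ALL TASKS? SHARP MINIMAX ASYMPTOTICS FOR SMOOTH STRONGLY CONVEX META-LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A common explanation of gradient-based meta-learning is that it places the initialization near the optima of all tasks. We determine the worst-case cost of doing so. The tasks are i.i.d. smooth strongly convex losses with condition number $\kappa$, and their optima have variance at most $\sigma^2$ around a mean of bounded norm. A learner receives $N$ tasks and an expected total of $Q=nN$ exact gradient queries, which it may allocate adaptively. It is scored by its excess mean squared distance to the task optima.

For every $\kappa>1$ and $n>0$, we prove that the minimax excess, in the worst case over the dimension, is $(V_\kappa(n)+o(1))\,\sigma^2/N$ as $N\to\infty$. Here $V_\kappa(n)$ is defined through a scalar recursion. The lower bound covers all randomized adaptive learners. It is matched by a Reptile-type method with an accelerated inner loop of random depth. As $\kappa\to\infty$, we obtain the whole trade-off between tasks and gradients in closed form. When $n\le\sqrt{3\kappa}$, the excess is asymptotic to $\frac{3\sqrt3}{2}\sqrt\kappa\,\sigma^2/Q$. Finally, we compute the worst-case error floor of learners that query each task at most $T$ times. No number of tasks and no choice of adaptation learning rate removes it.

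## 1 INTRODUCTION

Meta-learning uses past tasks to make new ones easier to solve. In MAML (Finn et al., 2017) and Reptile (Nichol et al., 2018), an inner loop takes a few gradient steps on a task, and an outer loop uses the result to improve a shared initialization. The success of these methods is often attributed to geometry: the learned initialization is thought to be close to all task optima at once.

Zou et al. (2022) made this explanation quantitative through the average squared distance from the initialization to the task optima. They studied mixed linear regression with commuting covariances and with optima independent of the data. In that model they compared MAML with empirical risk minimization (ERM), and showed that a small adaptation learning rate reduces the distance by an amount of order $1/N$. Their comparison concerns two particular algorithms on quadratic losses. It leaves open how close an initialization can get, and what the inner loop must do to get there.

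We address two questions. (1) *With a given number of tasks and gradient evaluations, how close to the task optima can any meta-learner place its initialization?* (2) *Which inner loop achieves this, and can a fixed-depth loop with a well-chosen learning rate do as well?*

We allow arbitrary distributions of smooth strongly convex losses, so the shape of a task may depend on its optimum in any way. Gradients are exact, and minimax statements take the worst case over the dimension. Our contributions are as follows.

- We determine the minimax excess distance, including its leading constant, as $N\to\infty$ for every condition number and every number of queries per task (Theorem 1). The lower bound lets the learner revisit tasks and decide adaptively where to spend its queries.
- We give an inner loop that approaches this constant. It also solves a single-task problem: estimating a minimizer without bias, with the least worst-case second moment for a given expected number of gradients (Corollary 1).
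- We evaluate the trade-off in closed form for large $\kappa$ (Theorem 2). It has a transition at $\sqrt{3\kappa}$ queries per task. Below that level, only the total number of gradients matters to leading order.
- We find the exact limiting error of the best learner of depth at most $T$ (Theorem 3). This class contains ERM, MAML and Reptile trained on fresh tasks, with any learning rates.

## 2 PROBLEM FORMULATION

A task is a loss $\ell:\mathbb R^d\to\mathbb R$. Tasks $\ell_1,\dots,\ell_N$ are drawn independently from an unknown distribution $\mathcal D$.

**Assumption 1** (Curvature). *Almost surely, $\ell$ is $\lambda_I$-strongly convex and has a $\lambda_S$-Lipschitz gradient, where $0<\lambda_I<\lambda_S$.*

**Assumption 2** (Task optima). *The minimizer $\boldsymbol a$ of $\ell$ and its mean $\boldsymbol m=\mathbb E\boldsymbol a$ satisfy $\mathbb E\|\boldsymbol a-\boldsymbol m\|^2\le\sigma^2$ and $\|\boldsymbol m\|\le R$, where $R\ge\sigma>0$.*

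Following Definition 1 of Zou et al. (2022), let $\mathcal F_t(\boldsymbol w)$ be the mean squared distance to the optimum of a new task after $t$ gradient steps from $\boldsymbol w$. Our criterion is the distance of the initialization itself:

$$\mathcal F_0(\boldsymbol w)=\mathbb E\|\boldsymbol w-\boldsymbol a\|^2,\qquad \mathcal F_0(\boldsymbol w)-\min\mathcal F_0=\|\boldsymbol w-\boldsymbol m\|^2. \tag{2.1}$$

It controls adaptation. With step size $2/(\lambda_I+\lambda_S)$, the standard contraction bound gives $\mathcal F_t\le\big(\frac{\lambda_S-\lambda_I}{\lambda_S+\lambda_I}\big)^{2t}\mathcal F_0$.

A *query* names a task $i$ and a point $\boldsymbol y$, and returns $\ell_i(\boldsymbol y)$ and $\nabla\ell_i(\boldsymbol y)$. A *learner* is any measurable randomized procedure that makes queries adaptively and outputs an initialization $\hat{\boldsymbol w}$. It knows $d,N,\lambda_I,\lambda_S,\sigma,R$, and its other computation is unrestricted. Our lower bounds remain valid if a query also returns any higher derivatives that exist at $\boldsymbol y$. Define

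$$\mathcal R(N,Q)=\sup_d\ \inf_{\text{learner}}\ \sup_{\mathcal D}\ \mathbb E\|\hat{\boldsymbol w}-\boldsymbol m\|^2. \tag{2.2}$$

Here $\mathcal D$ ranges over the distributions satisfying Assumptions 1 and 2. The learner must make at most $Q$ queries in expectation under each of them. We write $\mathcal R_T(N)$ for the same quantity when the restriction is instead that no task is queried more than $T$ times.

**Notation.** Put $\kappa=\lambda_S/\lambda_I$ and $q=1/\kappa$. A *depth law* is a summable sequence $1\ge S_1\ge S_2\ge\dots\ge0$. It describes a random depth $D$ with $\mathbb P(D\ge k)=S_k$ and $\mathbb ED=\sum_kS_k$. The set of depth laws with $\sum_kS_k\le n$ is $\mathcal S_n$.

## 3 MAIN RESULTS

We first give the minimax constant and an algorithm that approaches it. We then evaluate the constant, and finally consider inner loops of bounded depth.

### 3.1 THE MINIMAX DISTANCE AND AN OPTIMAL INNER LOOP

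Given a depth law $S$ with positive entries and a number $V$, set $A_0=0$ and

$$C_k=V+qA_{k-1}-\frac1{S_k},\qquad \sqrt{A_k}=\frac{\sqrt{C_k}+\sqrt{C_k+(1-q)A_{k-1}}}{1-q}. \tag{3.1}$$

**Definition 1.** *The pair $(S,V)$ is admissible if $C_k>0$ for all $k\ge1$. Let*

$$V_\kappa(n)=\inf\{V:\ (S,V)\text{ is admissible for some }S\in\mathcal S_n\}.$$

Admissibility implies $V>1$. An admissible pair defines the following learner, in which $\tau_k=\frac12(1+q-A_{k-1}/A_k)$.

**Algorithm 1.** Start from $\boldsymbol w_0=0$ and $\gamma_0=\sigma^2/R^2$. For $i=1,\dots,N$:

1. Draw a fresh depth $D$ with law $S$. Set $\boldsymbol x_0=\boldsymbol z_0=\boldsymbol w_{i-1}$, and for $k=1,\dots,D$ compute
$$\begin{aligned}\boldsymbol y_k&=\boldsymbol z_{k-1}+\frac{A_{k-1}}{(1-q)A_k}(\boldsymbol x_{k-1}-\boldsymbol z_{k-1}),\\ \boldsymbol x_k&=\boldsymbol y_k-\nabla\ell_i(\boldsymbol y_k)/\lambda_S,\\ \boldsymbol z_k&=\boldsymbol z_{k-1}+\tau_k^{-1}\big(q(\boldsymbol y_k-\boldsymbol z_{k-1})-\nabla\ell_i(\boldsymbol y_k)/\lambda_S\big).\end{aligned} \tag{3.2}$$
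2. Form $\hat{\boldsymbol a}_i=\boldsymbol w_{i-1}+\sum_{k=1}^D(\boldsymbol z_k-\boldsymbol z_{k-1})/S_k$.
3. Set $\eta_i=1/(V(1+\gamma_{i-1}))$, $\ \boldsymbol w_i=\boldsymbol w_{i-1}+\eta_i(\hat{\boldsymbol a}_i-\boldsymbol w_{i-1})$, and $\gamma_i=\gamma_{i-1}/(1-\eta_i)$.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\kappa>1$ and $n>0$,*

$$\lim_{N\to\infty}N\,\mathcal R(N,nN)=\sigma^2\,V_\kappa(n). \tag{3.3}$$

*For every admissible $(S,V)$ and in every dimension, Algorithm 1 makes $N\sum_kS_k$ queries in expectation and satisfies*

$$\mathbb E\|\boldsymbol w_N-\boldsymbol m\|^2\le\frac{\sigma^2V}{N-V\log(1+NR^2/\sigma^2)} \tag{3.4}$$

*whenever the denominator is positive.*

The upper bound is proved in Appendix B and the lower bound in Appendix C. Averaging the exact optima would give error at most $\sigma^2/N$. Thus $V_\kappa(n)$ is the factor by which the number of tasks must grow when only $n$ gradients per task are available.

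**Remark.** Algorithm 1 visits each task once, stores a constant number of vectors, and chooses the depth without looking at the task. Revisiting tasks, adaptive stopping and second derivatives therefore cannot improve the minimax constant.

The theorem has a consequence for ordinary convex optimization.

**Corollary 1.** *Consider randomized procedures with the following guarantee. For every dimension, every loss satisfying Assumption 1 and every starting point $\boldsymbol w$, the procedure makes at most $n$ queries in expectation and returns $\hat{\boldsymbol a}$ with*

$$\mathbb E\hat{\boldsymbol a}=\boldsymbol a,\qquad \mathbb E\|\hat{\boldsymbol a}-\boldsymbol w\|^2\le V\|\boldsymbol a-\boldsymbol w\|^2. \tag{3.5}$$

*The infimum of the achievable values of $V$ is $V_\kappa(n)$.*

### 3.2 THE TRADE-OFF BETWEEN TASKS AND GRADIENTS

For $V>1$, define the continuous decreasing function

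$$s(V)=\begin{cases}\dfrac{3\sqrt3}{2V},&V\ge\frac32,\\[2ex] \operatorname{artanh}\sqrt{3-2V}+\dfrac{3}{\sqrt3+\sqrt{3-2V}},&1<V\le\frac32.\end{cases} \tag{3.6}$$

**Theorem 2.** *As $\kappa\to\infty$, the following hold.*

*(i) For each fixed $V>1$, we have $V_\kappa\big(s(V)\sqrt\kappa\big)\to V$.*

*(ii) Uniformly over $0<n\le\sqrt{3\kappa}$, we have $nV_\kappa(n)=\big(\frac{3\sqrt3}2+o(1)\big)\sqrt\kappa$.*

*(iii) For each fixed $V>1$, running (3.1) with the rule*

$$1/S_k=\max\big\{1,\ \tfrac23(V+qA_{k-1})\big\} \tag{3.7}$$

*gives an admissible pair with mean depth $(s(V)+o(1))\sqrt\kappa$.*

The proof is in Appendix D. Part (ii) says that, first letting $N\to\infty$ and then $\kappa\to\infty$,

$$\mathcal R(N,Q)\sim\frac{3\sqrt3}{2}\,\frac{\sqrt\kappa\,\sigma^2}{Q}\qquad\text{when }N\ge Q/\sqrt{3\kappa}.$$

Tasks beyond the first $Q/\sqrt{3\kappa}$ bring no gain to leading order. When tasks are scarcer, (3.7) prescribes an initial phase that always runs, followed by a phase with random stopping.

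**Example 1.** Formula (3.6) gives the following costs for large $\kappa$.

| Error relative to $\sigma^2/N$ | 3 | 1.5 | 1.25 | 1.1 | 1.01 |
|---|---|---|---|---|---|
| Gradients per task, divided by $\sqrt\kappa$ | 0.87 | 1.73 | 2.11 | 2.59 | 3.75 |

Hence about $2.6\sqrt\kappa$ gradients per task come within ten percent of the guarantee obtained by solving every task exactly.

### 3.3 INNER LOOPS OF BOUNDED DEPTH

Let $A^\circ_k$ be the sequence produced by (3.1) with $S_k=1$ and $V=2$, so that $C_k=1+qA^\circ_{k-1}$.

**Theorem 3.** *Under Assumptions 1 and 2, for all $T\ge1$ and all $N$,*

$$\mathcal R_T(N)\ge\min\Big\{R^2,\ \frac{\kappa\sigma^2}{A^\circ_T}\Big\},$$

*and $\mathcal R_T(N)$ converges to the right side as $N\to\infty$. Here $\kappa/A_1^\circ=(\kappa-1)^2/(4\kappa)$. For $\kappa\ge2$ and $T\le\sqrt\kappa$, we have $\kappa/A_T^\circ=\Theta(\kappa/T^2)$.*

The proof is in Appendix E. When each outer step uses fresh tasks, ERM trained by SGD has depth one, $t$-step Reptile has depth $t$, and $t$-step MAML has depth $t+1$. The bound applies to all of them, even if their learning rates are learned during training.

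Algorithm 1 has a finite mean depth, yet its error tends to zero. The difference is that its depth is unbounded. Rare long inner loops, given large weight, remove a bias that no bounded-depth learner can remove in the worst case.

## 4 RELATED WORK

The distance criterion and the comparison of MAML with ERM come from Zou et al. (2022). The spread of the task optima around the initialization also governs the guarantees of Denevi et al. (2019) and Khodak et al. (2019). The latter update the initialization using task optima or approximations of them. Gao & Sener (2020) compare the modeling benefit of MAML with its optimization cost. These works analyze specific algorithms, and do not determine the least number of gradients needed to locate the center of the optima.

Charles & Konečný (2021) and Patel et al. (2024) study the fixed points of local update methods on quadratics. Wang (2026) obtains an exact frontier between conditioning and displacement from the ERM solution for spectral update rules, and explicitly leaves out the cost of local gradients. Our target is the center of the optima, and our bounds cover arbitrary learners.

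For one smooth strongly convex function, Taylor & Drori (2023) introduced the Information-Theoretic Exact Method (ITEM). Drori & Taylor (2022) proved the matching deterministic lower bound on the distance to the minimizer; see Drori (2026) for further exact results. Iteration (3.2) has the form of ITEM and coincides with it for the sequence $A^\circ$. The potential in Lemma 6 is theirs. We use it with other parameter sequences, in order to control a weighted sum of errors over the whole trajectory. The value in Theorem 3 is likewise expressed through their single-task rate.

Our hard tasks are smoothed maxima, as in Guzmán & Nemirovski (2015) and Drori & Taylor (2022). Hiding their directions from randomized algorithms follows Woodworth & Srebro (2016).

Step 2 of Algorithm 1 is the randomized truncation of McLeish (2011) and Rhee & Glynn (2015). Asi et al. (2021) used such estimators for minimizers of strongly convex functions. Combining this device with a standard accelerated method already gives an upper bound of order $\sqrt\kappa\,\sigma^2/Q$, and we do not claim that order as new. To our knowledge, the new results are the lower bound for arbitrary meta-learners, the joint design of iteration and depth law that meets it, and the resulting trade-off curve.

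## 5 CONCLUSION

We determined the asymptotic minimax cost of learning the initialization closest on average to the optima of smooth strongly convex tasks. An accelerated inner loop of random depth is optimal, while every inner loop of bounded depth has a worst-case error floor.

The lower bounds use non-quadratic tasks and a dimension that grows with $N$. They do not rule out better performance on narrower families, such as linear regression with optima independent of the features. We also assume exact gradients and known curvature bounds. Stochastic inner loops remain open.

## A DEFINITIONS, NOTATIONS AND LEMMAS

We use three standard facts.

**Lemma 1** (Nesterov, 2018, Theorem 2.1.5). *If $h$ is convex with $L$-Lipschitz gradient, then*

$$h(\boldsymbol y')\ge h(\boldsymbol y)+\langle\nabla h(\boldsymbol y),\boldsymbol y'-\boldsymbol y\rangle+\tfrac1{2L}\|\nabla h(\boldsymbol y')-\nabla h(\boldsymbol y)\|^2.$$

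**Lemma 2** (Moreau envelope). *If $h$ is convex and Lipschitz, then $\boldsymbol y\mapsto\min_{\boldsymbol p}\{h(\boldsymbol p)+\frac L2\|\boldsymbol p-\boldsymbol y\|^2\}$ is convex with $L$-Lipschitz gradient.*

**Lemma 3** (Fan, 1953). *Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be a convex set. If $\Phi:X\times Y\to\mathbb R$ is continuous and convex in its first argument and concave in its second, then $\min_X\sup_Y\Phi=\sup_Y\min_X\Phi$.*

As long as $C_k>0$, the second equation in (3.1) says that $(1-q)A_k-A_{k-1}=2\sqrt{C_kA_k}$. Hence $A_k>A_{k-1}/(1-q)$ and $q<\tau_k<1$. Substituting $A_{k-1}=(1+q-2\tau_k)A_k$ gives

$$C_k=(\tau_k-q)^2A_k,\qquad \tau_k^2A_k=C_k+q(A_k-A_{k-1}), \tag{A.1}$$

$$qA_{k-1}-C_k=\tau_kA_{k-1}-(\tau_k-q)(1-\tau_k)A_k. \tag{A.2}$$

The next definition describes how slowly a task can disclose its optimum. In Appendix C, $\nu_k$ will be the share of $\|\boldsymbol a\|^2$ that is revealed by the $k$-th query.

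**Definition 2** (Ladder). *A ladder of length $K$ is a probability vector $\nu=(\nu_1,\dots,\nu_K)$ with positive entries, for which there are $u_1,\dots,u_K>0$ such that, with $u_{K+1}=0$,*

$$u_{k+1}+q\nu_k+u_k^2/\nu_k\le(1+q)u_k,\qquad 1\le k\le K. \tag{A.3}$$

Pad $\nu$ and $u$ with zeros, and read $0^2/0$ as $0$. Since $u^2/\nu$ is jointly convex, the ladders of all lengths form a convex set. Also, (A.3) implies $(u_k-q\nu_k)(\nu_k-u_k)\ge0$, so $u_k\ge q\nu_k$.

**Lemma 4.** *Suppose that $C_1,\dots,C_{K-1}>0$ in (3.1). Then there is a ladder of length $K$ with*

$$\sum_{k<K}\nu_k(C_k-qA_{k-1})=\nu_K\,qA_{K-1}.$$

*Proof.* Keep $\tau_1,\dots,\tau_{K-1}$ and put $\tau_K=q$. Define $\nu_{k+1}=\nu_k(\tau_k-q)(1-\tau_k)/\tau_{k+1}$ for $k<K$, normalize the sum to one, and set $u_k=\tau_k\nu_k$. Then (A.3) holds with equality.

By (A.2), $\nu_k(qA_{k-1}-C_k)=u_kA_{k-1}-u_{k+1}A_k$ for $k<K$. These terms sum to $-u_KA_{K-1}=-\nu_KqA_{K-1}$. $\square$

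For a ladder, put

$$W(\nu)=\min_{S\in\mathcal S_n}\sum_{k\le K}\frac{\nu_k}{S_k}.$$

The minimum is finite and is attained, since $\mathcal S_n$ is compact in the product topology and the sum is lower semicontinuous.

**Lemma 5** (Duality). $V_\kappa(n)\le W^*:=\sup_\nu W(\nu)$.

*Proof.* We may assume $W^*<\infty$. Fix $\varepsilon\in(0,1)$ and let $S^0_k=\min\{1,n\}2^{-k}$. The set $X=(1-\varepsilon)\mathcal S_n+\varepsilon S^0\subset\mathcal S_n$ is compact and convex.

On $X$, the function $\sum_k\nu_k/S_k$ is finite, continuous and convex in $S$, and it is linear in $\nu$. Its minimum over $X$ is at most $W(\nu)/(1-\varepsilon)$. By Lemma 3, some $S\in X$ satisfies $\sum_k\nu_k/S_k\le W^*/(1-\varepsilon)$ for all ladders.

We claim that $(S,V)$ is admissible for every $V>W^*/(1-\varepsilon)$. Otherwise, let $K$ be the first index with $C_K\le0$. The ladder from Lemma 4 then satisfies

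$$\sum_{k<K}\nu_k(V-1/S_k)=\nu_KqA_{K-1}\le\nu_K(1/S_K-V).$$

Thus $\sum_k\nu_k/S_k\ge V$, a contradiction. Letting $\varepsilon\to0$ proves the lemma. $\square$

## B PROOF OF THEOREM 1: UPPER BOUND

**Proof Sketch.** The proof has three steps.

1. Bound a weighted sum of the errors along the inner loop.
2. Identify this sum with the second moment of the unbiased estimate $\hat{\boldsymbol a}$.
3. Analyze the outer loop.

Fix one task and run (3.2) from $\boldsymbol w$ without stopping. Put $E_k=\|\boldsymbol z_k-\boldsymbol a\|^2$ and $\omega_k=1/S_k$.

**Lemma 6.** *If $C_1,\dots,C_K>0$, then*

$$\sum_{k=1}^{K-1}(\omega_{k+1}-\omega_k)E_k+\tau_K^2A_KE_K\le(V-\omega_1)E_0. \tag{B.1}$$

*Proof.* Normalize so that $\lambda_S=1$, $\boldsymbol a=0$ and $\ell(0)=0$. The function $h=\ell-\frac q2\|\cdot\|^2$ is convex with $(1-q)$-Lipschitz gradient, and $h(0)=0$, $\nabla h(0)=0$. Put

$$\boldsymbol g_k=\nabla h(\boldsymbol y_k),\qquad \Psi_k=(1-q)h(\boldsymbol y_k)-\tfrac12\|\boldsymbol g_k\|^2.$$

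In this notation, (3.2) reads

$$\boldsymbol x_k=(1-q)\boldsymbol y_k-\boldsymbol g_k,\qquad \tau_k\boldsymbol z_k=(\tau_k-q)\boldsymbol z_{k-1}-\boldsymbol g_k.$$

Apply Lemma 1 with $(\boldsymbol y',\boldsymbol y)$ equal to $(\boldsymbol y_k,0)$, $(0,\boldsymbol y_k)$ and $(\boldsymbol y_{k-1},\boldsymbol y_k)$. This gives, respectively,

$$\Psi_k\ge0,\qquad \Psi_k\le\langle\boldsymbol g_k,\boldsymbol x_k\rangle,\qquad \Psi_k-\Psi_{k-1}\le\langle\boldsymbol g_k,\boldsymbol x_k-\boldsymbol x_{k-1}\rangle.$$

Add the last two inequalities with weights $A_k-A_{k-1}$ and $A_{k-1}$. For $k=1$ the latter weight is zero, so that inequality is not needed. The definition of $\boldsymbol y_k$ gives $(1-q)A_k\boldsymbol y_k-A_{k-1}\boldsymbol x_{k-1}=2(\tau_k-q)A_k\boldsymbol z_{k-1}$. Therefore

$$\begin{aligned}A_k\Psi_k-A_{k-1}\Psi_{k-1}&\le\langle\boldsymbol g_k,A_k\boldsymbol x_k-A_{k-1}\boldsymbol x_{k-1}\rangle\\&=A_k\langle\boldsymbol g_k,2(\tau_k-q)\boldsymbol z_{k-1}-\boldsymbol g_k\rangle\\&=C_kE_{k-1}-\tau_k^2A_kE_k.\end{aligned}$$

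By (3.1) and (A.1), we have $\tau_k^2A_k-C_{k+1}=\omega_{k+1}-\omega_k$ and $C_1=V-\omega_1$. Sum over $k\le K$ and use $\Psi_K\ge0$. $\square$

**The inner loop satisfies (3.5).** Let $\xi_k=\omega_k\mathbf 1\{D\ge k\}$. This is a martingale with $\mathbb E\xi_k=1$ and $\mathbb E\xi_k^2=\omega_k$. Since $D$ is finite almost surely, summation by parts gives

$$\hat{\boldsymbol a}-\boldsymbol w=\xi_1(\boldsymbol a-\boldsymbol z_0)+\sum_{k\ge1}(\xi_{k+1}-\xi_k)(\boldsymbol a-\boldsymbol z_k).$$

The terms are orthogonal in $L^2$. Their second moments sum to

$$\omega_1E_0+\sum_{k\ge1}(\omega_{k+1}-\omega_k)E_k\le VE_0,$$

by Lemma 6 and the monotonicity of $\omega_k$. The series therefore converges in $L^2$. Every term but the first has mean zero, so $\mathbb E\hat{\boldsymbol a}=\boldsymbol a$. This proves (3.5).

**The outer loop.** This step uses only (3.5) and $V\ge1$. Put $M_i=\mathbb E\|\boldsymbol w_i-\boldsymbol m\|^2$. Given $\boldsymbol w_{i-1}$, the vector $\hat{\boldsymbol a}_i-\boldsymbol w_{i-1}$ has mean $\boldsymbol m-\boldsymbol w_{i-1}$. Its second moment is at most $V(\|\boldsymbol w_{i-1}-\boldsymbol m\|^2+\sigma^2)$. Hence

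$$M_i\le(1-2\eta_i+V\eta_i^2)M_{i-1}+V\eta_i^2\sigma^2.$$

The coefficient of $M_{i-1}$ is nonnegative. If $M_{i-1}\le\sigma^2/\gamma_{i-1}$, the choice of $\eta_i$ gives $M_i\le(1-\eta_i)\sigma^2/\gamma_{i-1}=\sigma^2/\gamma_i$. Since $M_0\le R^2$, induction yields $M_N\le\sigma^2/\gamma_N$.

The recursion for $\gamma_i$ gives

$$\gamma_{i-1}\eta_i\le\gamma_i-\gamma_{i-1}\le1/V,\qquad \log\gamma_i-\log\gamma_{i-1}\ge\eta_i.$$

So $\gamma_i+\log\gamma_i$ increases by at least $(1+\gamma_{i-1})\eta_i=1/V$ at each step, while $\gamma_N\le\gamma_0+N/V$. Consequently

$$\gamma_N\ge N/V-\log(1+NR^2/\sigma^2).$$

This proves (3.4). Taking the infimum over admissible pairs gives $\limsup_NN\mathcal R(N,nN)\le\sigma^2V_\kappa(n)$. $\square$

## C PROOF OF THEOREM 1: LOWER BOUND

**Proof Sketch.** By Lemma 5, it suffices to prove $\liminf_NN\mathcal R(N,nN)\ge\sigma^2W(\nu)$ for each ladder $\nu$.

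1. Turn the ladder into a convex loss that reveals one hidden direction per query.
2. Draw the directions at random, with small means that encode $\boldsymbol m$.
3. Couple the learner to an experiment in which it observes only Gaussian vectors.
4. Compute the Bayes risk of that experiment.

Scale the losses so that $\lambda_I=1$ and $\lambda_S=\kappa$. Fix a ladder of length $K$. Throughout this appendix, constants depend only on the ladder, $\kappa$ and $n$, unless stated otherwise.

### C.1 A hard task

Put

$$r_k=\sqrt{\nu_k},\qquad c_k=\kappa u_k/r_k\ge r_k,\qquad b_j=\frac1{\kappa-1}\sum_{k=j}^Kc_k(c_k-r_k),$$

and $c_{K+1}=b_{K+1}=r_{K+1}=0$. Multiplying (A.3) by $\kappa$ gives

$$c_{k+1}r_{k+1}+r_k^2+qc_k(c_k-r_k)\le c_kr_k.$$

Summing over $k\ge j$, we obtain

$$b_j\le\frac\kappa{\kappa-1}\Big(c_jr_j-\sum_{k\ge j}r_k^2\Big). \tag{C.1}$$

Let $\boldsymbol e_1,\dots,\boldsymbol e_K$ be orthonormal, write $p_k=\langle\boldsymbol e_k,\boldsymbol p\rangle$ with $p_{K+1}=0$, and let $\varepsilon\in[0,1]$. For $1\le j\le K+1$ define the convex functions

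$$h_j(\boldsymbol p)=b_j-\sum_{k<j}r_kp_k-c_jp_j+(K+1-j)\,\varepsilon\,(1+\|\boldsymbol p\|).$$

Set

$$f^{(k)}(\boldsymbol y)=\tfrac12\|\boldsymbol y\|^2+\min_{\boldsymbol p}\Big\{\max_{j\le k}h_j(\boldsymbol p)+\tfrac{\kappa-1}2\|\boldsymbol p-\boldsymbol y\|^2\Big\},\qquad f=f^{(K+1)}.$$

By Lemma 2, $f$ satisfies Assumption 1. For $k\le K$, the function $f^{(k)}$ depends only on $\boldsymbol e_1,\dots,\boldsymbol e_k$.

**Lemma 7.** *(a) The minimizer of $f$ is $\sum_kr_k^\varepsilon\boldsymbol e_k$. The coefficients do not depend on the dimension or the frame, and $r^\varepsilon\to r$ as $\varepsilon\to0$.*

*(b) For each $\varepsilon>0$ there is $\rho>0$, independent of the dimension and the frame, such that for every $k\le K$ we have $f=f^{(k)}$ on the open set*

$$U_k=\{\boldsymbol y:\ |\langle\boldsymbol e_j,\boldsymbol y\rangle|<\rho(1+\|\boldsymbol y\|)\text{ for all }k\le j\le K\}.$$

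*Proof.* (a) Minimizing first over $\boldsymbol y$ shows that the minimizer of $f$ is $\frac{\kappa-1}\kappa\boldsymbol p^*$, where $\boldsymbol p^*$ minimizes

$$\max_jh_j(\boldsymbol p)+\frac{\kappa-1}{2\kappa}\|\boldsymbol p\|^2.$$

A component orthogonal to the frame only increases this objective. The problem is therefore a fixed strongly convex problem in $\mathbb R^K$. Its objective converges locally uniformly as $\varepsilon\to0$, so its minimizer converges too.

For $\varepsilon=0$, take $\boldsymbol p^*=\frac\kappa{\kappa-1}\sum_kr_k\boldsymbol e_k$. Inequality (C.1) says exactly that $h_j(\boldsymbol p^*)\le h_{K+1}(\boldsymbol p^*)$. The gradient of $h_{K+1}$ is $-\frac{\kappa-1}\kappa\boldsymbol p^*$, so $\boldsymbol p^*$ is optimal.

(b) Let $\boldsymbol y\in U_k$, put $\zeta=\rho(1+\|\boldsymbol y\|)$, and let $\boldsymbol p$ attain the minimum defining $f^{(k)}(\boldsymbol y)$. If $\boldsymbol p\ne0$, optimality gives

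$$(\kappa-1+\vartheta)\,\boldsymbol p=(\kappa-1)\boldsymbol y+\sum_{j\le k}\pi_j\Big(\sum_{l<j}r_l\boldsymbol e_l+c_j\boldsymbol e_j\Big)$$

for some $\vartheta\ge0$ and some probability vector $\pi$. It follows that

$$p_k\le\frac{c_k}{\kappa-1}+\zeta,\qquad |p_j|\le\zeta\quad(j>k).$$

These bounds also hold if $\boldsymbol p=0$. For $j>k$, we have $b_k-b_j\ge c_k(c_k-r_k)/(\kappa-1)$, and thus

$$\begin{aligned}h_k(\boldsymbol p)-h_j(\boldsymbol p)&=b_k-b_j-(c_k-r_k)p_k+\sum_{k<l<j}r_lp_l+c_jp_j+(j-k)\varepsilon(1+\|\boldsymbol p\|)\\&\ge\varepsilon(1+\|\boldsymbol p\|)-O(\zeta).\end{aligned}$$

The functions $h_j$ have bounded Lipschitz constants, so $\|\boldsymbol p-\boldsymbol y\|=O(1)$. Hence $\zeta=O(\rho)(1+\|\boldsymbol p\|)$, and the last display is nonnegative once $\rho$ is a small enough multiple of $\varepsilon$.

The pieces with $j>k$ then leave the value at $\boldsymbol p$ unchanged, and they can only raise it elsewhere. Therefore $f(\boldsymbol y)=f^{(k)}(\boldsymbol y)$. $\square$

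### C.2 A prior on task distributions

Let $S^*$ attain $W=W(\nu)$, and put $t_k=r_k/S_k^*$ for $k\le K$. First-order optimality of $S^*$ on the convex set $\mathcal S_n$ gives

$$\sum_kr_kt_k=W,\qquad \sum_kS_kt_k^2\le W\quad\text{for all }S\in\mathcal S_n. \tag{C.2}$$

Fix a small $\varepsilon>0$, and set $\varsigma^2=N^{-3/4}$. Draw $\boldsymbol\delta\sim\mathcal N(0,\varsigma^2I/d)$. Given $\boldsymbol\delta$, a task is generated from independent vectors

$$\boldsymbol v_k\sim\mathcal N(t_k\boldsymbol\delta,I/d),\qquad k=1,\dots,K.$$

Apply Gram–Schmidt in this order to obtain $\boldsymbol e_1,\dots,\boldsymbol e_K$, and use the loss $f$. Call the resulting distribution $\mathcal D_{\boldsymbol\delta}$, and its mean optimum $\boldsymbol m(\boldsymbol\delta)$.

Every optimum has norm $\|r^\varepsilon\|$. The rescaling $f\mapsto L^2f(\cdot/L)$ preserves curvature and multiplies optima by $L$. We may therefore work in units with $\sigma=\|r^\varepsilon\|$. Since $R\ge\sigma$, every $\mathcal D_{\boldsymbol\delta}$ satisfies Assumption 2.

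Let $\mathbf G$ be the Gram matrix of $\boldsymbol v_1,\dots,\boldsymbol v_K$. Then

$$\|\boldsymbol e_k-\boldsymbol v_k\|=O(\|\mathbf G-I\|). \tag{C.3}$$

When $\|\mathbf G-I\|\le\frac12$, this follows from smoothness of the Cholesky factorization. Otherwise it follows from $\|\boldsymbol e_k-\boldsymbol v_k\|\le2+\|\mathbf G-I\|$.

For fixed $N$ and $d\to\infty$, we have $\mathbf G\to I+\varsigma^2tt^\top$ in $L^2$. Put $W_\varepsilon=\sum_kr_k^\varepsilon t_k$, so that $\mathbb E[\sum_kr_k^\varepsilon\boldsymbol v_k\mid\boldsymbol\delta]=W_\varepsilon\boldsymbol\delta$. Jensen's inequality and (C.3) give

$$\limsup_{d\to\infty}\ \big(\mathbb E\|\boldsymbol m(\boldsymbol\delta)-W_\varepsilon\boldsymbol\delta\|^2\big)^{1/2}=O(N^{-3/4}). \tag{C.4}$$

### C.3 An ideal experiment

Fix a learner. We may project its output onto the ball of radius $\sigma$, because this ball contains $\boldsymbol m(\boldsymbol\delta)$.

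Run the learner with the following ideal oracle. The $k$-th query to a task reveals that task's vector $\boldsymbol v_k$, if $k\le K$. The query is answered using $f^{(k)}$ if $k<K$, and using $f$ if $k\ge K$. If the learner never stops, define its output to be zero. All ideal answers are functions of the queries and the revealed vectors.

Call the ideal run *bad* if, for some task and some $k<K$, the $k$-th query lies outside $U_k$. If the run is not bad, Lemma 7(b) shows that the ideal and real runs coincide. Since $U_k$ is open, this remains true when higher derivatives are returned.

Let $\boldsymbol y\ne0$ be the $k$-th query to a task, and let $j\ge k$. The noise $\boldsymbol v_j-t_j\boldsymbol\delta$ of that task is independent of $\boldsymbol y$, and

$$\frac{|\langle\boldsymbol e_j,\boldsymbol y\rangle|}{\|\boldsymbol y\|}\le\|\boldsymbol e_j-\boldsymbol v_j\|+t_j\|\boldsymbol\delta\|+\Big|\Big\langle\boldsymbol v_j-t_j\boldsymbol\delta,\frac{\boldsymbol y}{\|\boldsymbol y\|}\Big\rangle\Big|.$$

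As $d\to\infty$, the first two terms are $O(\varsigma)$ with probability tending to one. The last is the absolute value of an $\mathcal N(0,1/d)$ variable. There are at most $NK^2$ inequalities to check.

Take $N$ large enough that the $O(\varsigma)$ bound is below $\rho/2$. Then the probability $P_d$ of a bad run tends to zero as $d\to\infty$, uniformly over learners. The real and ideal risks differ by at most $4\sigma^2P_d$.

### C.4 The Bayes risk

Let $D_i\le K$ be the number of vectors revealed for task $i$ in the ideal run. Put $\bar S_k=\frac1N\sum_i\mathbb P(D_i\ge k)$. The real learner respects its budget, so $\sum_k\bar S_k\le n+KP_d$. Thus $\bar S/(1+KP_d/n)\in\mathcal S_n$, and (C.2) yields

$$\mathbb E\sum_i\sum_{k\le D_i}t_k^2\le NW(1+KP_d/n). \tag{C.5}$$

Which vector is revealed next depends only on the learner's random seed and the vectors already revealed. The likelihood of $\boldsymbol\delta$ is therefore the product of the Gaussian densities of the revealed vectors. The posterior of $\boldsymbol\delta$ is Gaussian with covariance $I/(dJ)$, where

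$$J=\varsigma^{-2}+\sum_i\sum_{k\le D_i}t_k^2.$$

By Jensen's inequality and (C.5), the ideal output satisfies

$$\mathbb E\|\hat{\boldsymbol w}-W_\varepsilon\boldsymbol\delta\|^2\ge W_\varepsilon^2\,\mathbb E\frac1J\ge\frac{W_\varepsilon^2}{N^{3/4}+NW(1+KP_d/n)}.$$

Combine this with (C.4) by the triangle inequality in $L^2$, and let $d\to\infty$. Restoring the units, we obtain for all large $N$

$$\sqrt{\mathcal R(N,nN)}\ge\frac\sigma{\|r^\varepsilon\|}\left(\frac{W_\varepsilon}{\sqrt{N^{3/4}+NW}}-O(N^{-3/4})\right).$$

Hence $\liminf_NN\mathcal R(N,nN)\ge\sigma^2W_\varepsilon^2/(W\|r^\varepsilon\|^2)$. As $\varepsilon\to0$, the right side tends to $\sigma^2W$. Taking the supremum over ladders and applying Lemma 5 completes the proof of Theorem 1. $\square$

**Proof of Corollary 1.** Appendix B gives (3.5) for every admissible pair. Conversely, take any procedure satisfying (3.5). It has $V\ge1$ by Jensen's inequality. Using it in the outer loop of Algorithm 1 gives $\limsup_NN\mathcal R(N,nN)\le\sigma^2V$. Theorem 1 then forces $V\ge V_\kappa(n)$. $\square$

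## D PROOF OF THEOREM 2

**Proof Sketch.** We compare the mean depth with an integral over the variable $\sqrt{qA_k}$. Rule (3.7) minimizes the integrand at every point.

Fix $V>1$. Constants in this appendix may depend on $V$, and we take $q\le\frac12$. Define

$$\varphi(\theta)=\Big[\max_{1\le\omega\le V+\theta^2}\omega\sqrt{V+\theta^2-\omega}\Big]^{-1}=\begin{cases}(V-1+\theta^2)^{-1/2},&V+\theta^2\le\frac32,\\ \frac{3\sqrt3}2(V+\theta^2)^{-3/2},&V+\theta^2\ge\frac32.\end{cases}$$

The maximum is attained at $\omega=\max\{1,\frac23(V+\theta^2)\}$. The function $\varphi$ is continuous and decreasing in both $\theta$ and $V$, and $|(\log\varphi)'(\theta)|=O(1/(1+\theta))$. Direct integration gives

$$\int_0^\infty\varphi(\theta)\,d\theta=s(V).$$

In particular, $s$ decreases strictly from $\infty$ to $0$.

For an admissible pair, put $\theta_k=\sqrt{qA_k}$ and $\Delta_k=\theta_k-\theta_{k-1}$. Then $\theta_k\uparrow\infty$ and $C_k=V+\theta_{k-1}^2-1/S_k$. By the definition of $\varphi$,

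$$S_k\ge\sqrt{C_k}\,\varphi(\theta_{k-1}), \tag{D.1}$$

with equality under rule (3.7). Recursion (3.1) becomes

$$\theta_k=\frac{\sqrt{qC_k}+\sqrt{qC_k+(1-q)\theta_{k-1}^2}}{1-q}.$$

Since $C_k\le V+\theta_{k-1}^2$, this implies

$$\sqrt{qC_k}\le\Delta_k\le O(\sqrt q)(1+\theta_{k-1}). \tag{D.2}$$

For fixed $\varepsilon>0$, it also implies

$$\Delta_k\le\sqrt{qC_k}+O_\varepsilon(q)\qquad\text{when }\theta_{k-1}\in[\varepsilon,1/\varepsilon]. \tag{D.3}$$

**Cost of rule (3.7).** Under this rule every $C_k$ is positive and $S_k$ is nonincreasing. Also $A_k$ grows at least geometrically, so $S$ is summable. The pair is therefore admissible. By equality in (D.1), together with (D.2) and the bound on $(\log\varphi)'$,

$$\sqrt q\,S_k\le\Delta_k\varphi(\theta_{k-1})\le(1+O(\sqrt q))\int_{\theta_{k-1}}^{\theta_k}\varphi.$$

Summing gives

$$\sum_kS_k\le(s(V)+o(1))\sqrt\kappa. \tag{D.4}$$

**Cost of any admissible pair.** Consider the steps with $\theta_{k-1}\in[\varepsilon,1/\varepsilon]$. For these steps, $S_k\ge1/(V+\varepsilon^{-2})$. By (D.1) and (D.3),

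$$\int_{\theta_{k-1}}^{\theta_k}\varphi\le\Delta_k\varphi(\theta_{k-1})\le\sqrt q\,S_k+O_\varepsilon(q)\le(1+O_\varepsilon(\sqrt q))\sqrt q\,S_k.$$

By (D.2), the corresponding intervals cover $[2\varepsilon,1/\varepsilon]$ when $q$ is small. Sum, let $q\to0$, and then let $\varepsilon\to0$. Uniformly over $S$ with $(S,V)$ admissible,

$$\sum_kS_k\ge(s(V)-o(1))\sqrt\kappa. \tag{D.5}$$

Together, (D.4) and (D.5) prove (iii).

**Part (i).** Increasing $V$ preserves admissibility, since by induction it increases every $C_k$ and $A_k$. Take $1<V^-<V<V^+$. For large $\kappa$, (D.4) applied to $V^+$ gives $V_\kappa(s(V)\sqrt\kappa)\le V^+$. Likewise, (D.5) applied to $V^-$ gives $V_\kappa(s(V)\sqrt\kappa)\ge V^-$.

**Part (ii).** Recursion (3.1) is unchanged when $V$, $1/S_k$, $A_k$ and $C_k$ are all multiplied by one positive constant. Scaling $S$ down therefore shows that $nV_\kappa(n)$ is nondecreasing in $n$. Part (i) at $V=\frac32$, where $s(V)=\sqrt3$, gives the upper bound for all $n\le\sqrt{3\kappa}$.

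For the lower bound, rescale any admissible $(S,V)$ to $(\frac{2V}3S,\frac32)$. The rescaled sequence may exceed one. However, for $V=\frac32$ the constraint $\omega\ge1$ in the definition of $\varphi$ is redundant, so the proof of (D.5) still applies. It gives $\frac{2V}3\sum_kS_k\ge(\sqrt3-o(1))\sqrt\kappa$, as required. $\square$

## E PROOF OF THEOREM 3

**Lower bound.** Apply Lemma 4 with $K=T+1$ and $C_k=1+qA^\circ_{k-1}$. The resulting ladder satisfies

$$\frac{\nu_K}{\sum_{k\le T}\nu_k}=\frac1{qA_T^\circ}. \tag{E.1}$$

Use the tasks of Appendix C.1 with a different prior. Draw $\boldsymbol\delta$ uniformly from the unit sphere. For each task, draw $\boldsymbol v_1,\dots,\boldsymbol v_T$ independently from $\mathcal N(0,I/d)$, set $\boldsymbol v_K=\boldsymbol\delta$, and apply Gram–Schmidt.

In the ideal experiment, a learner of depth at most $T$ never sees $\boldsymbol v_K$. Its queries and its output are thus independent of $\boldsymbol\delta$. As $d\to\infty$, we have $\mathbf G\to I$ in $L^2$. The inner product of each unrevealed vector with a normalized query also tends to zero in probability. So $P_d\to0$ for every fixed $N$, as in Appendix C.3.

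By rotational symmetry, $\mathbb E\,\boldsymbol m(\boldsymbol\delta)=0$, and $\|\boldsymbol m(\boldsymbol\delta)\|$ does not depend on $\boldsymbol\delta$. By (C.3),

$$\|\boldsymbol m(\boldsymbol\delta)\|^2\to(r_K^\varepsilon)^2,\qquad \mathbb E\big[\|\boldsymbol a-\boldsymbol m(\boldsymbol\delta)\|^2\mid\boldsymbol\delta\big]\to\sum_{k\le T}(r_k^\varepsilon)^2.$$

An output independent of $\boldsymbol\delta$ has risk at least $\|\boldsymbol m(\boldsymbol\delta)\|^2$. Rescale space by any factor $L$ with

$$L^2(r_K^\varepsilon)^2<R^2,\qquad L^2\sum_{k\le T}(r_k^\varepsilon)^2<\sigma^2.$$

Assumption 2 then holds for large $d$, so $\mathcal R_T(N)\ge L^2(r_K^\varepsilon)^2$. Take the supremum over $L$, let $\varepsilon\to0$, and use (E.1).

**Upper bound.** The output $0$ has risk at most $R^2$. For the other term, run $T$ steps of (3.2) with the sequence $A^\circ$. Lemma 6 and (A.1) give the ITEM guarantee

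$$\|\boldsymbol z_T-\boldsymbol a\|^2\le\beta\|\boldsymbol w-\boldsymbol a\|^2,\qquad \beta=\frac1{1+qA_T^\circ}.$$

Starting from $\boldsymbol w_0=0$, update $\boldsymbol w_i=(1-\eta)\boldsymbol w_{i-1}+\eta\boldsymbol z_T$ with $\eta=N^{-1/2}$.

Condition on $\boldsymbol w_{i-1}$ and write $B=\|\boldsymbol w_{i-1}-\boldsymbol m\|^2+\sigma^2$. The mean of $\boldsymbol z_T-\boldsymbol m$ equals that of $\boldsymbol z_T-\boldsymbol a$, so its squared norm is at most $\beta B$. The variance of $\boldsymbol z_T$ is at most $2\beta B+2\sigma^2\le4B$. By convexity of the squared norm,

$$M_i\le(1-\eta)M_{i-1}+(\eta\beta+4\eta^2)(M_{i-1}+\sigma^2).$$

Iterating gives $\limsup_NM_N\le\sigma^2\beta/(1-\beta)=\kappa\sigma^2/A_T^\circ$, uniformly over the dimension and the task distribution.

**Size of the floor.** Recursion (3.1) gives $A_1^\circ=4/(1-q)^2$. For $\kappa\ge2$, the estimate (D.2) applies with $V=2$ and $C_k\ge1$. It gives

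$$T\sqrt q\le\sqrt{qA_T^\circ}\le e^{O(T\sqrt q)}-1.$$

Hence $A_T^\circ=\Theta(T^2)$ when $T\le\sqrt\kappa$. $\square$
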